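# Divide-and-Combine Column Selection with the Optimal Error Factor on Every Reduction Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

We study column-based low-rank approximation when the columns of a matrix are split into blocks and only a few columns may leave each block. The method of Pi, Peng, Zhou and Zhang forwards $k$ columns from each block of width $l$, and its proven Frobenius error factor is at least $4\sqrt{kl}+1$. We reduce the factor to $\sqrt{k+1+\delta k}$ for any $\delta\in(0,1]$, still forwarding $k$ columns. This is optimal up to $\delta$, even among algorithms that see the whole matrix. The bound holds when selections are combined along an arbitrary tree, with no loss from its depth. More generally, with $r\ge k$ columns per message the expected squared factor is at most $1+(1+\delta)k/(r+1-k)$. The algorithm is randomized and runs in polynomial time. Each message also carries a table whose size is independent of the number of rows and logarithmic in the number of columns.

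## 1 Introduction

A column-based approximation describes a data matrix $\mathbf M\in\mathbb R^{m\times n}$ through a few of its own columns. These columns keep the sparsity and the meaning of the data. When the whole matrix is available, the price of this restriction is known. Some $k$ columns always come within a factor $\sqrt{k+1}$ of the best rank-$k$ Frobenius error, and this factor cannot be improved [Deshpande *et al.*, 2006]. With $r\ge k$ columns, the factor $\sqrt{(r+1)/(r+1-k)}$ is attainable [Guruswami and Sinop, 2012]. Both upper bounds come from volume sampling.

Large matrices are often processed in pieces. Pi *et al.* [2013] split $\mathbf M$ into $t$ blocks of $l$ columns, keep $k$ columns of each block, and select the output $\mathbf C$ from the survivors. Their main error bound (their Theorem 3) is

$$\mathbb E\|\mathbf M-\Pi^{\mathrm F}_{\mathbf C,k}(\mathbf M)\|_{\mathrm F}\le\big[2\sqrt{kl}\,(\Delta_{LF}+\Delta_{CF})+\Delta_{LF}\big]\,\|\mathbf M-\mathbf M_k\|_{\mathrm F},\tag{1}$$

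where $\Delta_{LF},\Delta_{CF}\ge1$ are the factors of two base algorithms. Tournament pivoting repeats this kind of selection along a tree, and its worst-case bounds grow exponentially with the height [Demmel *et al.*, 2015]. Later methods remove the dependence on $l$ by retaining more columns, and in some cases by using several rounds [Cohen *et al.*, 2015; Boutsidis *et al.*, 2016; Cohen *et al.*, 2017].

We show that neither extra columns nor extra rounds are needed. For any $r$ and any reduction tree, our algorithm passes at most $r$ columns along each edge. It returns at most $r$ columns such that, for every $k\le r$,

$$\mathbb E\|\mathbf M-\Pi^{\mathrm F}_{\mathbf C,k}(\mathbf M)\|_{\mathrm F}^2\le\Big(1+\frac{(1+\delta)k}{r+1-k}\Big)\|\mathbf M-\mathbf M_k\|_{\mathrm F}^2.\tag{2}$$

In fact, every subset is returned with at most $1+\delta$ times its probability under volume sampling of the whole matrix. To our knowledge, no earlier method of this type reaches the centralized factor at $r=k$, even with a single combining step.

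The cost is a table attached to each message. With high probability it holds $O(r^3\delta^{-2}\log n)$ numbers, however large $m$ is. We also give a lighter two-level variant, in which a block sends only $k$ columns and $k$ scalars. Its factor is $\sqrt{k+1}+k/\sqrt{r+1-k}$, which is below the factor in (1) for all parameter values.

Section 2 fixes notation and recalls volume sampling. Section 3 presents the algorithms and compares them with earlier work. Section 4 contains the proofs, and Section 5 concludes.

## 2 Preliminaries

We write $\|\cdot\|_\xi$, $\xi\in\{2,\mathrm F\}$, for the spectral or the Frobenius norm, and $\|\cdot\|$ for the Euclidean norm of a vector. The columns of $\mathbf M$ are $\mathbf m_1,\dots,\mathbf m_n$. For $T\subseteq[n]$, the matrix $\mathbf M_T$ consists of the columns indexed by $T$. When the matrix is clear from the context, $\mathbf P_T$ is the orthogonal projection onto the span of these columns. Running times count exact arithmetic operations and random draws.

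### 2.1 Column-based Matrix Factorization (CX)

A best rank-$k$ approximation of $\mathbf M$ is $\mathbf M_k=\mathbf M\mathbf V\mathbf V^\top$, where $\mathbf V\in\mathbb R^{n\times k}$ holds the top $k$ right singular vectors. Among the matrices of rank at most $k$ whose columns lie in the span of $\mathbf C$, let $\Pi^\xi_{\mathbf C,k}(\mathbf M)$ be one closest to $\mathbf M$ in $\|\cdot\|_\xi$. Its error is at least that of $\mathbf C\mathbf C^+\mathbf M$, so our bounds also hold for the latter matrix. Since $(\mathbf M-\mathbf M_k)\mathbf V=\mathbf 0$, every $\mathbf Y\in\mathbb R^{m\times k}$ satisfies

$$\|\mathbf M-\mathbf M_k+\mathbf Y\mathbf V^\top\|_\xi^2\le\|\mathbf M-\mathbf M_k\|_\xi^2+\|\mathbf Y\|_{\mathrm F}^2.\tag{3}$$

### 2.2 Volume Sampling

Let $\mathbf A$ have columns $\mathbf a_1,\dots,\mathbf a_n$. Put $D_{\mathbf A}(T)=\det(\mathbf A_T^\top\mathbf A_T)$, with $D_{\mathbf A}(\emptyset)=1$. Let $e_s(\cdot)$ be the $s$-th elementary symmetric function of the eigenvalues of a matrix. We use two standard identities:

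$$D_{\mathbf A}(T\cup\{j\})=D_{\mathbf A}(T)\,\|(\mathbf I-\mathbf P_T)\mathbf a_j\|^2\quad(j\notin T),\qquad\sum_{|T|=s}D_{\mathbf A}(T)=e_s(\mathbf A\mathbf A^\top).\tag{4}$$

Fix $r\ge1$. For $U\subseteq[n]$ let $s(U)=\min\{r,\operatorname{rank}(\mathbf A_U)\}$. Given positive weights $w_j$, define a probability distribution by

$$\nu_{U,w}(T)\ \propto\ D_{\mathbf A}(T)\prod_{j\in T}w_j,\qquad T\subseteq U,\quad|T|=s(U).$$

Let $\pi_j(U,w)$ be the probability that $j\in T$. These marginals sum to $s(U)\le r$. *Volume sampling*, written $\mathrm{VS}_r(\mathbf A)$, is the case $U=[n]$ and $w\equiv1$.

We need one result from the theory of negative dependence. Determinantal measures are strongly Rayleigh, conditioning on the size preserves this property, and the property implies negative correlation [Borcea *et al.*, 2009; see also Anari *et al.*, 2016]. Absorbing the weights into the columns gives the following statement.

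**Fact 1.** *If $T\sim\nu_{U,w}$ and $i\ne j$, then $\Pr[i,j\in T]\le\Pr[i\in T]\Pr[j\in T]$.*

Conditional marginals of $\nu_{U,w}$ can be computed in polynomial time. Let $J_1,J_0\subseteq U$ be disjoint. By (4), the total unnormalized weight of the sets that contain $J_1$ and avoid $J_0$ is

$$D_{\mathbf A}(J_1)\Big(\prod_{j\in J_1}w_j\Big)\;e_{s(U)-|J_1|}\Big(\sum_{j\in U\setminus(J_0\cup J_1)}w_j(\mathbf I-\mathbf P_{J_1})\mathbf a_j\mathbf a_j^\top(\mathbf I-\mathbf P_{J_1})\Big).\tag{5}$$

The last factor is, up to sign, a coefficient of a characteristic polynomial.

## 3 Methodology

We describe the framework, account for its cost, and then relate it to the literature.

### 3.1 Framework

A *reduction tree* is a fixed rooted tree whose leaves are the column blocks of $\mathbf M$. Each node receives one message from each child and sends one message to its parent. A column that is not forwarded cannot be recovered later.

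By adding nodes inside each machine, we may assume that the tree is binary and that every leaf is a single column. This covers the two-level scheme of Pi *et al.*, balanced tournaments, and a single pass over a stream of columns.

Given $r\le n$ and $\delta,\eta\in(0,1]$, set

$$d=r+3+\lceil16r/\delta\rceil,\qquad L=\lceil\log_2(2n/\eta)\rceil,\qquad\theta=\frac{\delta}{4rL}.$$

All nodes share a matrix $\mathbf G\in\mathbb R^{d\times m}$ of independent standard Gaussians. The distributions $\nu_{U,w}$ below refer to $\mathbf A=\mathbf G\mathbf M$.

A message is a *summary*, which has two parts:

- The *table* lists a set $U$ of indices. For each $j\in U$ it holds the short vector $\mathbf a_j$ and a level $h_j\in\{0,\dots,L\}$. The weight of $j$ is $w_j=2^{h_j}$.
- The *selection* is a set $S\subseteq U$ with $|S|\le r$, together with the actual columns $\mathbf M_S$.

The algorithm has four stages.

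**Divide.** Leaf $j$ computes $\mathbf a_j=\mathbf G\mathbf m_j$ and sets $U=\{j\}$ and $h_j=0$. It sets $S=\{j\}$ if $\mathbf a_j\ne\mathbf 0$, and $S=\emptyset$ otherwise.

**Merge.** An internal node receives tables on $U_1,U_2$ and selections $S_1,S_2$. It joins the tables into one on $U=U_1\cup U_2$ and puts $K=S_1\cup S_2$. Let $\mu=\nu_{U,w}$, and let $\lambda$ be the law of the union of independent samples from $\nu_{U_1,w}$ and $\nu_{U_2,w}$. Starting from the family $\mathcal E$ of all subsets $T\subseteq U$, the node repeats the following steps.

1. Compute $g_j=\mu(j\in T\mid\mathcal E)$ and $p_j=\lambda(j\in T\mid\mathcal E)$ for all $j\in U$. Let $F=\{j:0<g_j<1\}$. If $F=\emptyset$, stop with $S=\{j:g_j=1\}$.
2. If $p_j=g_j$ for some $j\in F$, take the smallest such $j$. Otherwise draw $j\in F$ with probability proportional to $g_j(1-g_j)/(p_j-g_j)$.
3. If $j\in K$, restrict $\mathcal E$ to the sets containing $j$. Otherwise restrict it to the sets avoiding $j$.

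Lemma 2 shows that these steps are well defined and that $S\subseteq K$. The node discards the actual columns outside $S$.

**Prune.** While some $j\in U$ has $h_j<L$ and $\pi_j(U,w)\le\theta$, the node takes the smallest such $j$ and performs one *pruning step*:

- If $j\in S$, it *promotes* $j$, that is, it increases $h_j$ by one.
- If $j\notin S$, it tosses a fair coin, and either promotes $j$ or deletes $j$ from the table.

It then sends the summary to its parent.

**Output.** The root returns $\mathbf C=\mathbf M_S$.

For two-level computations we also consider a simpler scheme, which uses no tables and no shared randomness.

**Light variant.** Let $\mathbf M=[\mathbf M^{(1)},\dots,\mathbf M^{(t)}]$. Block $i$ draws $S_i\sim\mathrm{VS}_k(\mathbf M^{(i)})$. For each $j\in S_i$ it sends $\mathbf m_j$ and the number $q_j=\Pr[j\in S_i]$. The root forms the matrix $\mathbf B$ whose columns are the vectors $\mathbf m_j/\sqrt{q_j}$. It draws a set from $\mathrm{VS}_r(\mathbf B)$ and returns the corresponding columns $\mathbf C$ of $\mathbf M$.

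### 3.2 Running Time Analysis

By Theorem 1, with probability at least $1-\eta$ every transmitted table has at most $N=4r^2L/\delta$ indices. A message then consists of at most $r$ columns of $\mathbf M$ and $O(Nd)=O(r^3\delta^{-2}\log(n/\eta))$ further numbers. Sparse columns remain sparse.

On this event a merge makes at most $2N$ restrictions of $\mathcal E$. The whole run makes at most $nL$ pruning steps. By (5), each of these operations takes time polynomial in $N$ and $d$. The total work is therefore

$$O\big(d\,(m+\operatorname{nnz}(\mathbf M))\big)+n\cdot\operatorname{poly}\big(r,1/\delta,\log(n/\eta)\big),$$

where $\operatorname{nnz}$ counts nonzero entries. Disjoint subtrees run in parallel. Outside this event a table still has at most $n$ indices, so the time is always polynomial.

### 3.3 Related Work

The closest guarantees are listed below. Factors refer to the squared Frobenius error.

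| Method | Columns sent or stored | Pattern | Proven factor |
|---|---|---|---|
| Pi *et al.* [2013] | $k$ | two levels | $16kl$ or more |
| Demmel *et al.* [2015] | $k$ | tree | exponential in the height |
| Cohen *et al.* [2015], applied blockwise | $O(k/\varepsilon^2)$ | two levels | $1+\varepsilon$ |
| Boutsidis *et al.* [2016] | $O(k/\varepsilon)$ | several rounds | $1+\varepsilon$ |
| Cohen *et al.* [2017] | $O(k\log k+k/\varepsilon)$ | stream | $1+\varepsilon$ |
| Theorem 2 | $k$ | any tree | $k+1+\delta k$ |
| Theorem 2 | $k-1+\lceil(1+\delta)k/\varepsilon\rceil$ | any tree | $1+\varepsilon$ |

The methods differ in other respects too. The first two can be deterministic and send no tables. The protocol of Boutsidis *et al.* [2016] also delivers a rank-$k$ basis to every machine, whereas we only select the columns. Altschuler *et al.* [2016] analyze distributed greedy selection for a different objective, the captured mass relative to the best subset.

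Several of our ingredients come from earlier work.

- The merge rule is an algorithmic form of the inductive argument of Feder and Mihail [1992], on which the stochastic domination theorem of Lyons [2003] is based. We use it as a tool and prove the version we need.
- Deshpande and Rademacher [2010] applied a Gaussian projection before volume sampling.
- Repeated subsampling with reweighting appears in streaming sparsification [Kelner and Levin, 2013].
- Intermediate sampling embeds a volume sample in a larger random pool [Dereziński *et al.*, 2018; Anari and Dereziński, 2020].

Our contribution is a summary whose selection stays an exact volume sample of its table under both merging and pruning, together with a proof that the loss from pruning does not accumulate over the tree.

## 4 Theoretical Analysis

We first determine the distribution of the output. We then derive error bounds from it and discuss their sharpness.

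### 4.1 Main Results

We begin by showing that enlarging a table can only lower the marginals.

**Lemma 1.** *If $j\in U'\subseteq U$, then $\pi_j(U,w)\le\pi_j(U',w)$ for all positive weights $w$.*

*Proof.* It suffices to treat $U=U'\cup\{i\}$ with $i\notin U'$. If $s(U)=s(U')$, then $\nu_{U',w}$ is $\nu_{U,w}$ conditioned on $i\notin T$, and Fact 1 gives the claim.

Otherwise $\operatorname{rank}(\mathbf A_{U'})=s(U')<r$, and $\mathbf a_i$ lies outside the span of $\mathbf A_{U'}$. Every $T$ in the support of $\nu_{U,w}$ then consists of $i$ and a basis $T'$ of that span. By (4), $D_{\mathbf A}(T)=D_{\mathbf A}(T')\|(\mathbf I-\mathbf P_{U'})\mathbf a_i\|^2$. The last factor does not depend on $T'$. Hence $T'\sim\nu_{U',w}$, and the two marginals are equal. □

**Lemma 2.** *Fix the two input tables of a merge, and suppose that $K\sim\lambda$. Then the merge is well defined and makes at most $|U|$ restrictions. Its result satisfies $S\sim\mu$, and $S\subseteq K$ almost surely.*

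*Proof.* At every stage $\mathcal E=\{T:J_1\subseteq T,\ T\cap J_0=\emptyset\}$ for some disjoint sets $J_1,J_0$. We first show that

$$g_j\le p_j\ \text{ for all }j\in U,\quad\text{whenever }\mu(\mathcal E)>0\text{ and }\lambda(\mathcal E)>0.\tag{6}$$

Multiply the weights on $J_1$ by $x$ and those on $J_0$ by $1/x$. This reweights both $\mu$ and $\lambda$ by $x^{|T\cap J_1|-|T\cap J_0|}$. By Lemma 1, each marginal of the reweighted $\mu$ is at most the corresponding marginal of the reweighted $\lambda$. The exponent is largest exactly on $\mathcal E$. As $x\to\infty$, the two laws therefore tend to $\mu(\cdot\mid\mathcal E)$ and $\lambda(\cdot\mid\mathcal E)$. This proves (6).

The choice in step 2 depends only on earlier answers and on fresh randomness. Thus, given the steps so far, $\lambda(\mathcal E)>0$ and $K$ has law $\lambda(\cdot\mid\mathcal E)$. Also $\mu(\mathcal E)$ stays positive, because the chosen index has $0<g_j<1$. So (6) applies throughout, and step 2 is well defined. No index is chosen twice, which bounds the number of restrictions.

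Fix a set $R$ and let $X=\mu(R\mid\mathcal E)$. We claim that $X$ is a martingale. If $X=0$, it stays zero. Suppose that $X>0$ and that $j$ is chosen.

- If $j\in R$, then $X$ becomes $X/g_j$ with probability $p_j$, and zero otherwise.
- If $j\notin R$, then $X$ becomes $X/(1-g_j)$ with probability $1-p_j$, and zero otherwise.

In both cases the expected change is

$$X\,\frac{p_j-g_j}{g_j(1-g_j)}\,\big(\mathbf 1_{j\in R}-g_j\big).$$

This vanishes if $p_j=g_j$. If $j$ is drawn at random, the expected change is a multiple of

$$\sum_{j\in F}(\mathbf 1_{j\in R}-g_j)\overset{(a)}{=}\sum_{j\in U}(\mathbf 1_{j\in R}-g_j)\overset{(b)}{=}0.$$

Here (a) holds because $X>0$ forces $\mathbf 1_{j\in R}=g_j$ whenever $g_j\in\{0,1\}$. Step (b) holds because all sets in the support of $\mu$ have the same size. The claim follows.

At termination $\mu(\cdot\mid\mathcal E)$ is the point mass at $S$. Hence $\Pr[S=R]$ is the final expectation of $X$, which is $\mu(R)$. Finally, (6) gives $p_j=1$ for each $j\in S$, so $j\in K$ almost surely. □

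For the analysis, create all leaves at time zero and process the internal nodes in a fixed bottom-up order. An *operation* is a merge or a single pruning step. A summary is *active* if it has been created and has not yet been consumed by a merge.

Let $\mathcal H$ be the history of all tables up to the present. It does not record the selections, the coin tosses, or the internal steps of the merges. The type and location of the next operation are determined by $\mathcal H$.

**Lemma 3.** *Fix any matrix $\mathbf G$. After each operation, conditionally on $\mathcal H$, the active selections are independent, and each has the law $\nu_{U,w}$ of its own table. Conditionally on $\mathcal H$, a pruning step on $j$ is a promotion with probability $(1+\pi_j(U,w))/2$.*

*Proof.* We use induction. The statement holds for the leaves. A merge changes the tables deterministically, so it adds no information to $\mathcal H$. By Lemma 2 the new selection has the required law. It depends only on the two consumed selections and on fresh randomness, so independence is preserved.

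Consider a pruning step on $j$. Conditionally on the previous history,

$$\Pr[S=T,\ \text{promotion}]=\tfrac12\,\nu_{U,w}(T)\,2^{\mathbf 1_{j\in T}},\qquad\Pr[S=T,\ \text{deletion}]=\tfrac12\,\nu_{U,w}(T)\,\mathbf 1_{j\notin T}.$$

Summing the first expression over $T$ gives the promotion probability. Normalizing it gives the law with $w_j$ doubled. Since $\pi_j(U,w)\le\theta<1$, we have $s(U\setminus\{j\})=s(U)$, so normalizing the second expression gives $\nu_{U\setminus\{j\},w}$. The outcome depends only on this selection and a fresh coin. Conditioning on it therefore preserves the other laws and the independence. □

The next lemma is the central step. A node prunes using only its local marginals. Lemma 1 shows that these differ from the global marginals in the favorable direction.

**Lemma 4.** *Fix any matrix $\mathbf G$, and let $S$ be the selection at the root. For every set $R$,*

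$$\Pr[S=R]\le e^{\delta/4}\,\mathrm{VS}_r(\mathbf A)(R).$$

*Proof.* Let $W$ be the union of the index sets of all active tables. A merge changes neither $W$ nor the weights. Consider a pruning step on $j$ in a table $U$. Write $\pi=\pi_j(U,w)$ and $g=\pi_j(W,w)$. By Lemma 1,

$$g\le\pi\le\theta<1.$$

In particular, deleting $j$ does not change $s(W)$. So $s(W)$ is constant during the run, and we may assume that $|R|=s(W)\le r$. A promotion multiplies the normalizing constant of $\nu_{W,w}$ by $1+g$, and a deletion multiplies it by $1-g$.

Define

$$\Phi=\nu_{W,w}(R)\,(1+\theta)^{-\sum_{i\in R}h_i}$$

if $R\subseteq W$, and $\Phi=0$ otherwise. We use Lemma 3 to compute the factor by which the step multiplies $\Phi$ in conditional expectation given $\mathcal H$. If $j\notin R$, the factor is

$$\frac{1+\pi}{2(1+g)}+\frac{1-\pi}{2(1-g)}=\frac{1-\pi g}{1-g^2}\le1.$$

If $j\in R$, a deletion sends $\Phi$ to zero, and the factor is

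$$\frac{1+\pi}{2}\cdot\frac{2}{(1+g)(1+\theta)}\le1.$$

Thus $\Phi$ is a supermartingale. It starts at $\mathrm{VS}_r(\mathbf A)(R)$, and there are at most $n(L+1)$ operations. At the end, $W$ is the table of the root and all levels are at most $L$. Lemma 3 now gives

$$\Pr[S=R]=\mathbb E[\nu_{W,w}(R)]\le(1+\theta)^{rL}\,\mathbb E[\Phi]\le e^{\delta/4}\,\mathrm{VS}_r(\mathbf A)(R).\qquad\square$$

**Theorem 1.** *For every matrix $\mathbf M$ and every reduction tree, each message contains at most $r$ columns of $\mathbf M$, and the selection $S$ at the root satisfies*

$$\Pr[S=R]\le(1+\delta)\,\mathrm{VS}_r(\mathbf M)(R)\qquad\text{for all }R\subseteq[n].$$

*Moreover, with probability at least $1-\eta$, every transmitted table has at most $4r^2L/\delta$ indices.*

*Proof.* The number of columns is bounded by Lemmas 2 and 3. Let $\rho=\mathrm{VS}_r(\mathbf M)$ and $s=\min\{r,\operatorname{rank}(\mathbf M)\}$. Since $d\ge r$, almost surely a set of at most $r$ columns is linearly independent in $\mathbf A$ exactly when it is so in $\mathbf M$. Hence $\mathrm{VS}_r(\mathbf A)$ and $\rho$ have the same support.

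For $T$ in this support, let the columns of $\mathbf Q_T$ be an orthonormal basis of the span of $\mathbf M_T$, and put

$$\zeta_T=D_{\mathbf A}(T)/D_{\mathbf M}(T)=\det(\mathbf Q_T^\top\mathbf G^\top\mathbf G\mathbf Q_T).$$

The matrix $\mathbf G\mathbf Q_T$ is a $d\times s$ standard Gaussian matrix. By (4), $\zeta_T$ is distributed as a product of independent chi-square variables with $f=d,d-1,\dots,d-s+1$ degrees of freedom. Therefore

$$\mathbb E[\zeta_T^2]=\prod_ff(f+2),\qquad\mathbb E[\zeta_T^{-2}]=\prod_f\frac1{(f-2)(f-4)}.$$

For $R$ in the support we obtain

$$\mathbb E[\mathrm{VS}_r(\mathbf A)(R)]=\rho(R)\,\mathbb E\frac{\zeta_R}{\sum_T\rho(T)\zeta_T}\overset{(a)}{\le}\rho(R)\sum_T\rho(T)\,\mathbb E\frac{\zeta_R}{\zeta_T}\overset{(b)}{\le}\rho(R)\prod_f\Big(1+\frac4{f-4}\Big)\overset{(c)}{\le}e^{\delta/4}\rho(R).$$

Step (a) is the convexity of $1/x$. Step (b) uses the Cauchy–Schwarz inequality and $(f+2)/(f-2)\le f/(f-4)$. Step (c) uses $f-4\ge16r/\delta$. Combining this with Lemma 4 and $e^{\delta/2}\le1+\delta$ proves the bound on $\Pr[S=R]$.

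By Lemma 3, each pruning step is a promotion with conditional probability at most $(1+\theta)/2$. An index reaches level $L$ only if it survives $L$ such steps. This has probability at most $((1+\theta)/2)^L\le e^{1/4}2^{-L}\le\eta/n$. So with probability at least $1-\eta$, no index ever reaches level $L$. In that case pruning stops only when all marginals exceed $\theta$. The marginals sum to at most $r$, so $|U|\le r/\theta=4r^2L/\delta$. □

### 4.2 Theoretical Analysis for CX

To handle the rank constraint in $\Pi^\xi_{\mathbf C,k}$, we use a directional form of the volume sampling bound. The estimate of $e_{r+1}/e_r$ in its proof is due to Guruswami and Sinop [2012].

**Lemma 5.** *For every matrix $\mathbf N$, vector $\mathbf v$ and integer $s\ge0$,*

$$\sum_{|T|=s}D_{\mathbf N}(T)\,\|(\mathbf I-\mathbf P_T)\mathbf N\mathbf v\|^2\le e_{s+1}(\mathbf N\mathbf N^\top)\,\|\mathbf v\|^2.\tag{7}$$

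*If $S\sim\mathrm{VS}_r(\mathbf N)$ and $k\le r$, then*

$$\mathbb E\|(\mathbf I-\mathbf P_S)\mathbf N\mathbf v\|^2\le\frac{\|\mathbf N-\mathbf N_k\|_{\mathrm F}^2}{r+1-k}\,\|\mathbf v\|^2.\tag{8}$$

*Proof.* Assume that $\|\mathbf v\|=1$. Put $\mathbf x=\mathbf N\mathbf v$ and $\varphi(z)=e_{s+1}(\mathbf N\mathbf N^\top+z\mathbf x\mathbf x^\top)$. Applying (4) to $[\mathbf N,\mathbf x]$ shows that the left side of (7) equals $\varphi(1)-\varphi(0)$. Every principal minor is affine under a rank-one update, so $\varphi$ is affine and this difference equals $\varphi(0)-\varphi(-1)$. The matrix $\mathbf N(\mathbf I-\mathbf v\mathbf v^\top)\mathbf N^\top$ is positive semidefinite, so $\varphi(-1)\ge0$. This proves (7).

If $\operatorname{rank}(\mathbf N)\le r$, the left side of (8) is zero. Otherwise (7) bounds it by $e_{r+1}/e_r$, evaluated at $\mathbf N\mathbf N^\top$. Every set of $r+1$ indices contains at least $r+1-k$ indices larger than $k$. Comparing monomials in the squared singular values therefore gives $(r+1-k)\,e_{r+1}\le e_r\sum_{i>k}\sigma_i^2(\mathbf N)$. □

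**Theorem 2.** *Let $\mathbf C$ be the output of the four-stage algorithm on any reduction tree. For all $k\le r$ and $\xi\in\{2,\mathrm F\}$,*

$$\mathbb E\|\mathbf M-\Pi^\xi_{\mathbf C,k}(\mathbf M)\|_\xi^2\le\|\mathbf M-\mathbf M_k\|_\xi^2+\frac{(1+\delta)k}{r+1-k}\,\|\mathbf M-\mathbf M_k\|_{\mathrm F}^2.$$

*In particular, (2) holds. For $r=k$ the expected squared Frobenius factor is at most $k+1+\delta k$.*

*Proof.* The matrix $\mathbf P_S\mathbf M_k$ has rank at most $k$, and its columns lie in the span of $\mathbf C$. Applying (3) with $\mathbf Y=(\mathbf I-\mathbf P_S)\mathbf M\mathbf V$ gives

$$\|\mathbf M-\Pi^\xi_{\mathbf C,k}(\mathbf M)\|_\xi^2\le\|\mathbf M-\mathbf M_k\|_\xi^2+\|(\mathbf I-\mathbf P_S)\mathbf M\mathbf V\|_{\mathrm F}^2.$$

The last term is a nonnegative function of $S$. By Theorem 1, its expectation is at most $1+\delta$ times its expectation under $\mathrm{VS}_r(\mathbf M)$. Now apply (8) to each of the $k$ columns of $\mathbf V$. □

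**Theorem 3.** *Let $\mathbf C$ be the output of the light variant with $r\ge k$, and let $\tau=\|\mathbf M-\mathbf M_k\|_{\mathrm F}^2$. For $\xi\in\{2,\mathrm F\}$,*

$$\mathbb E\|\mathbf M-\Pi^\xi_{\mathbf C,k}(\mathbf M)\|_\xi\le\sqrt{\|\mathbf M-\mathbf M_k\|_\xi^2+k\tau}+k\sqrt{\frac{\tau}{r+1-k}}.$$

*In particular, the Frobenius factor is at most $\sqrt{k+1}+k/\sqrt{r+1-k}$.*

*Proof.* Let $\tau_i=\|\mathbf M^{(i)}-\mathbf M^{(i)}_k\|_{\mathrm F}^2$. Each column block of $\mathbf M_k$ has rank at most $k$, so $\sum_i\tau_i\le\tau$.

Fix a unit vector $\mathbf v\in\mathbb R^n$ with blocks $\mathbf v_i$, and put $\mathbf x_i=\mathbf M^{(i)}\mathbf v_i$. Write $\mathbf P_{S_i}\mathbf x_i=\sum_{j\in S_i}c_j\mathbf m_j$, and set $c_j=0$ for unselected $j$. Then

$$\mathbf M\mathbf v=\mathbf B\mathbf z+\mathbf y,\qquad z_j=\sqrt{q_j}\,c_j,\qquad\mathbf y=\sum_i(\mathbf I-\mathbf P_{S_i})\mathbf x_i.$$

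Minkowski's inequality, (8) with $r=k$, and the Cauchy–Schwarz inequality give

$$(\mathbb E\|\mathbf y\|^2)^{1/2}\le\sum_i\sqrt{\tau_i}\,\|\mathbf v_i\|\le\sqrt\tau.$$

To bound $\mathbf z$, let $s_i=\min\{k,\operatorname{rank}(\mathbf M^{(i)})\}$. For $j\in S_i$ and $T=S_i\setminus\{j\}$, we have $c_j(\mathbf I-\mathbf P_T)\mathbf m_j=\mathbf P_{S_i}(\mathbf I-\mathbf P_T)\mathbf x_i$. Hence, by (4),

$$D_{\mathbf M}(S_i)\,c_j^2\le D_{\mathbf M}(T)\,\|(\mathbf I-\mathbf P_T)\mathbf x_i\|^2.$$

Sum over the possible sets $S_i$ containing $j$, and apply (7) to $\mathbf M^{(i)}$ with $s=s_i-1$. This yields $\mathbb E[c_j^2]\le\|\mathbf v_i\|^2$ for every $j$ in block $i$. The numbers $q_j$ in that block sum to $s_i\le k$. Thus $\mathbb E\|\mathbf z\|^2\le k$.

Applying this construction to each column of $\mathbf V$, we obtain

$$\mathbf M\mathbf V=\mathbf B\mathbf Z+\mathbf Y,\qquad\mathbb E\|\mathbf Y\|_{\mathrm F}^2\le k\tau,\qquad\mathbb E\|\mathbf Z\|_{\mathrm F}^2\le k^2.$$

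Let $\tau_B=\|\mathbf B-\mathbf B_k\|_{\mathrm F}^2$, and let $\mathbf P$ project onto the column space of $\mathbf M_k$. The column $\mathbf m_j/\sqrt{q_j}$ appears in $\mathbf B$ with probability $q_j$. Therefore $\mathbb E[\tau_B]\le\mathbb E\|(\mathbf I-\mathbf P)\mathbf B\|_{\mathrm F}^2\le\tau$. Condition on $S_1,\dots,S_t$ and apply (8) to $\mathbf B$. Jensen's inequality and the Cauchy–Schwarz inequality then give

$$\mathbb E\|(\mathbf I-\mathbf C\mathbf C^+)\mathbf B\mathbf Z\|_{\mathrm F}\le\frac{\mathbb E[\sqrt{\tau_B}\,\|\mathbf Z\|_{\mathrm F}]}{\sqrt{r+1-k}}\le k\sqrt{\frac{\tau}{r+1-k}}.$$

Finally, $\mathbf C\mathbf C^+\mathbf B\mathbf Z\mathbf V^\top$ has rank at most $k$ and columns in the span of $\mathbf C$, and

$$\mathbf M-\mathbf C\mathbf C^+\mathbf B\mathbf Z\mathbf V^\top=(\mathbf M-\mathbf M_k+\mathbf Y\mathbf V^\top)+(\mathbf I-\mathbf C\mathbf C^+)\mathbf B\mathbf Z\mathbf V^\top.$$

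The triangle inequality, (3) and Jensen's inequality finish the proof. □

### 4.3 Discussion

**(1) Comparison with Pi *et al.*** Since $l\ge k$, the factor in (1) is at least $4\sqrt{kl}+1\ge4k+1$. With the same $k$ columns per block, Theorem 2 gives $\sqrt{k+1+\delta k}$. Theorem 3 gives at most $k+\sqrt{k+1}$, and at most $(1+\varepsilon)\sqrt{k+1}$ once $r\ge k+k/\varepsilon^2$. In the spectral norm, the factor in their Theorem 4 exceeds $2\sqrt{kn}$. Since $\tau\le(n-k)\|\mathbf M-\mathbf M_k\|_2^2$, Theorem 2 with $r=k$ gives $\sqrt{1+(1+\delta)k(n-k)}$.

**(2) Optimality.** No scheme that forwards $k$ columns per block can have a Frobenius factor below $\sqrt{k+1}$ when $l>k$. This holds whatever side information it sends and however many columns it outputs. It follows from the lower bound of Deshpande *et al.* [2006], which takes the following short form.

Let the only nonzero columns be $k+1$ columns in one block, with Gram matrix $\mathbf K=\mathbf I-\frac{1-\gamma}{k+1}\mathbf 1\mathbf 1^\top$ and $0<\gamma<1$. Then $\tau=\gamma$. One of these columns is dropped, and its squared distance from the span of the others is $1/(\mathbf K^{-1})_{jj}=(k+1)\gamma/(1+k\gamma)$. Now let $\gamma\to0$.

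For general $r$, there are matrices on which every set of $r$ columns has squared factor at least $1+k/r-o(1)$ as the dimensions grow [Boutsidis *et al.*, 2011; Guruswami and Sinop, 2012]. So the excess term in (2) is also asymptotically optimal as $r/k\to\infty$ and $\delta\to0$.

**(3) Some side information is necessary.** Take $k=r=1$ and two blocks, and suppose that the root sees only the forwarded vectors. Let $\mathbf u_1,\mathbf u_2$ be orthonormal. In one input, block 1 holds $l$ copies of $\mathbf u_1$, and block 2 holds $\mathbf u_2$ and zeros. In another, block 1 holds $\mathbf u_1$ and zeros, and block 2 holds $l$ copies of $\mathbf u_2$.

A scheme with a finite factor must forward the nonzero vector of each block, because the other block might be zero. The root then cannot distinguish the two inputs. On one of them it misses the repeated vector with probability at least $1/2$, so its factor is at least $\sqrt l/2$. Theorem 3 shows that one scalar per column removes the dependence on $l$.

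**(4) A short seed, and streaming.** The Gaussian matrix can be replaced by a seed of $O(r\log(dm))$ bits, at the price of a guarantee in total variation. Take $d=\lceil8r^3/\delta^2\rceil$, and let the entries of $\mathbf G$ be $4r$-wise independent uniform signs. In the notation of the proof of Theorem 1, put $\mathbf H=\mathbf Q_T^\top\mathbf G^\top\mathbf G\mathbf Q_T/d-\mathbf I$ and $\bar\zeta_T=\det(\mathbf I+\mathbf H)$.

Each entry of $\mathbf H$ has mean zero and variance at most $2/d$. Also $\bar\zeta_T\ge1-\sqrt r\,\|\mathbf H\|_{\mathrm F}$, because $\mathbf I+\mathbf H$ is positive semidefinite. Hence $\mathbb E(1-\bar\zeta_T)_+\le\sqrt{2r^3/d}\le\delta/2$. The Cauchy–Binet formula gives $\mathbb E[\bar\zeta_T]=s!\binom ds/d^s\le1$, and so $\mathbb E|1-\bar\zeta_T|\le\delta$.

The total variation distance between $\mathrm{VS}_r(\mathbf A)$ and $\rho$ is at most $\sum_T\rho(T)|1-\bar\zeta_T|$. Lemma 4 holds for every fixed $\mathbf G$, so the law of the output is within total variation distance $2\delta$ of $\mathrm{VS}_r(\mathbf M)$. The bound on the number of table indices is unchanged. On a stream, this is a one-pass approximate volume sampler. It holds at most $r+1$ columns and, with probability at least $1-\eta$, only $\operatorname{poly}(r,1/\delta,\log(mn/\eta))$ further numbers.

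## 5 Conclusion

Columns can be selected block by block, along any reduction tree and in polynomial time, with an error arbitrarily close to the bound for centralized volume sampling. No message carries more than the $r$ columns allowed in the output. For $k$ columns per message this identifies the optimal Frobenius factor as $\sqrt{k+1}$. The results are theoretical: they assume exact arithmetic, and we report no experiments. We do not know whether the tables can be made much smaller, or what factor is optimal for deterministic schemes.
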